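\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\AAA}{{\boldsymbol A}}
\newcommand{\BB}{{\boldsymbol B}}
\newcommand{\SSS}{{\boldsymbol S}}
\newcommand{\MM}{{\boldsymbol M}}
\newcommand{\aaa}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\cc}{{\boldsymbol c}}
\newcommand{\dd}{{\boldsymbol d}}
\newcommand{\ee}{{\boldsymbol e}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\qq}{{\boldsymbol q}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\uu}{{\boldsymbol u}}
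\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\ww}{{\boldsymbol w}}
\newcommand{\xx}{{\boldsymbol x}}
\newcommand{\yy}{{\boldsymbol y}}
\newcommand{\ox}{\overline{\boldsymbol x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\title{Sharp error tolerances for the primal-dual\\ backward reflected forward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
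\maketitle

\begin{abstract}
The primal-dual backward reflected forward algorithm may replace its single-valued operators by approximations whose errors are $\kappa_n$-Lipschitzian. Its convergence is known when $\sum\kappa_n<+\infty$, and otherwise the dual iterates can be unbounded. We show that a uniformly monotone block still converges strongly if $\sup_n\kappa_n\exp(8\gamma\sum_{k<n}\kappa_k)<+\infty$, where $\gamma$ is the step size. For nonincreasing tolerances this condition is also necessary. In particular, $\kappa_n=c/(\gamma(n+1))$ is admissible if and only if $c\leq1/8$. We also find the exact conditions for the Kuhn--Tucker residual to vanish and for convergence in strongly convex minimization. The critical values of $c$ are then $1/4$ and $1/2$.
\end{abstract}

\section{Introduction}
Primal-dual splitting methods solve a composite monotone inclusion together with its dual by searching for a zero of a Kuhn--Tucker operator on a product space. The monotone+skew model of \cite{BAC} was extended to parallel sums and Lipschitzian operators in \cite{CP}, and cocoercive operators were treated in \cite{Vu}. In \cite{VPV}, the forward-reflected-backward scheme of \cite{MT} was applied to the following problem, in which both kinds of operators are present.

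\begin{problem}\label{p:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be real Hilbert spaces and let $z\in\HH$. On $\HH$ we are given a maximally monotone operator $A$, a $\beta_0$-cocoercive operator $B$, and a monotone $\mu_0$-Lipschitzian operator $Q$. On each $\GG_i$ we are given operators $A_i,B_i,Q_i$ of the same three types, with constants $\beta_i$ and $\mu_i$, and a point $r_i$. The operators $L_i\colon\HH\to\GG_i$ are bounded, linear, and not all zero. Find $(\overline x,\overline v_1,\ldots,\overline v_m)$, assumed to exist, such that
\begin{equation}\label{e:KT}
z-\sum_{i=1}^mL_i^*\overline v_i\in(A+B+Q)\overline x
\quad\text{and}\quad
L_i\overline x-r_i\in(A_i+B_i+Q_i)\overline v_i\quad(1\leq i\leq m).
\end{equation}
The point $\overline x$ then solves the primal inclusion
\[
z\in(A+B+Q)\overline x+\sum_{i=1}^mL_i^*(A_i+B_i+Q_i)^{-1}(L_i\overline x-r_i).
\]
\end{problem}

A particular feature of \cite{VPV} is its error model, which comes from \cite{ABC}. At iteration $n$, each single-valued operator is replaced by one that differs from it by a $\kappa_n$-Lipschitzian map. When $\sum\kappa_n<+\infty$, all the variables converge weakly \cite[Theorem~3.3]{VPV}, and the primal variable converges strongly if $A+B+Q$ is uniformly monotone at $\overline x$ \cite[Theorem~3.4]{VPV}.

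Often only the primal solution is wanted. We therefore ask how large $\kappa_n$ may be before the second conclusion is lost. The errors are proportional to the size of the iterates, so without summability the dual variables may tend to infinity, while they still enter every primal update. Let $\gamma$ be the step size and let $\Sigma_n=\sum_{k<n}\kappa_k$. Our answer is the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Guarantee & Condition & $\kappa_n=\frac{c}{\gamma(n+1)}$\\
\hline
strong convergence of a uniformly monotone block & $\sup\kappa_ne^{8\gamma\Sigma_n}<+\infty$ & $c\leq1/8$\\
vanishing Kuhn--Tucker residual & $\sup\kappa_ne^{4\gamma\Sigma_n}<+\infty$ & $c\leq1/4$\\
primal convergence, strongly convex minimization & $\sup\kappa_ne^{2\gamma\Sigma_n}<+\infty$ & $c\leq1/2$\\
\hline
\end{tabular}
\end{center}
Each condition is sufficient for arbitrary tolerances, on the whole range of step sizes of \cite{VPV}. Each is necessary for nonincreasing tolerances: when it fails, the sequence in question can be unbounded on a linear problem.

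Nonsummable errors have been studied in the additive model. The closest work we know is \cite{BCP}, where the residual of an inexact Krasnosel'ski\u\i--Mann iteration is estimated under a boundedness assumption on the orbit. Rates for primal-dual methods with slowly decaying errors are given in \cite{RC}, for averaged iterates or with step sizes tuned to a strong convexity constant. Approximate solutions under bounded errors are obtained in \cite{LMT}. These results do not cover the present situation, in which the orbit is unbounded, the size of the errors depends on the orbit, and the last iterate has to converge.

Section~\ref{s:2} fixes the notation and contains four lemmas. The first two criteria are proved in Section~\ref{s:3}, and the third in Section~\ref{s:4}.

\section{Notation and Background}\label{s:2}
Our terminology is that of \cite{BC}. The resolvent of $A$ is $J_A=(\Id+A)^{-1}$. For any sequence we write $\Delta x_n=x_n-x_{n-1}$. The letter $C$ stands for positive constants that do not depend on $n$.

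\begin{definition}
An operator $B\colon\HH\to\HH$ is $\beta$-cocoercive if $\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all $x,y$. An operator $A\colon\HH\to2^\HH$ is uniformly monotone at $x$ if
\[
(\forall u\in Ax)(\forall(y,v)\in\gra A)\quad\scal{x-y}{u-v}\geq\phi(\|x-y\|)
\]
for some increasing $\phi\colon[0,+\infty[\,\to[0,+\infty]$ whose only zero is $0$.
\end{definition}

\begin{notation}\label{n:1}
On $\KKK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$, define, for $\xx=(x,v_1,\ldots,v_m)$,
\[
\begin{cases}
\AAA\xx=(-z+Ax)\times(r_1+A_1v_1)\times\cdots\times(r_m+A_mv_m),\\
\BB\xx=(Bx,B_1v_1,\ldots,B_mv_m),\\
\SSS\xx=\big(Qx+\sum_{i}L_i^*v_i,\,Q_1v_1-L_1x,\ldots,Q_mv_m-L_mx\big).
\end{cases}
\]
The solutions of \eqref{e:KT} are the zeros of $\MM=\AAA+\SSS+\BB$, and $\ox=(\overline x,\overline v_1,\ldots,\overline v_m)$ denotes any one of them. Set $\beta'=\min_i\beta_i$ and $\mu=(\sum_i\|L_i\|^2)^{1/2}+\max_i\mu_i$. Then $\AAA$ is maximally monotone, $\BB$ is $\beta'$-cocoercive, and $\SSS$ is monotone and $\mu$-Lipschitzian \cite[(3.7)]{VPV}. Throughout, the step size $\gamma>0$ satisfies
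\begin{equation}\label{e:step}
\frac{\gamma}{2\beta'}+2\gamma\mu<1.
\end{equation}
We fix $\beta\in\,]0,\beta'[$ such that $\varepsilon=1-\gamma/(2\beta)-2\gamma\mu>0$, and we set
\[
\tau=\gamma\mu,\quad\theta=1-\frac{\beta}{\beta'},\quad K=\frac1\tau+\frac2\varepsilon,\quad
E(\dd,\bg)=\|\dd\|^2-2\scal{\dd}{\bg}+\frac{\|\bg\|^2}{\tau}.
\]
Since $\tau<1/2$, we have $E(\dd,\bg)\geq\|\dd-\bg\|^2$ and $E(\dd,\bg)\geq\|\dd\|^2/2$.
\end{notation}

The first lemma isolates the energy computation of \cite{MT}. We shall apply it to three different sequences.

\begin{lemma}\label{l:energy}
Suppose that $\dd^+-\dd=\bg^+-\bg-\gamma\bb-\cc$ in $\KKK$, and that $\|\bg^+\|\leq\tau\|\dd^+-\dd\|+\zeta$ with $\zeta\geq0$. Then
\[
E(\dd^+,\bg^+)+\frac\varepsilon2\|\dd^+-\dd\|^2+2\scal{\dd^+}{\cc}+2\gamma\scal{\dd-\beta\bb}{\bb}\leq E(\dd,\bg)+K\zeta^2.
\]
\end{lemma}
\begin{proof}
Put $\qq=\dd^+-\dd$. The scalar product of the equation with $2\dd^+$ gives
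\[
\|\dd^+\|^2-2\scal{\dd^+}{\bg^+}+\|\qq\|^2+2\scal{\dd^+}{\cc}+2\gamma\scal{\dd}{\bb}
=\|\dd\|^2-2\scal{\dd}{\bg}-2\scal{\qq}{\bg+\gamma\bb}.
\]
The last term is at most $(\tau+\frac{\gamma}{2\beta})\|\qq\|^2+\|\bg\|^2/\tau+2\gamma\beta\|\bb\|^2$. It remains to add the inequality $\|\bg^+\|^2/\tau\leq(\tau+\varepsilon/2)\|\qq\|^2+K\zeta^2$.
\end{proof}

The next facts belong to the theory of enlargements of monotone operators \cite{BSS,MS}.

\begin{lemma}\label{l:cov}
Let finitely many pairs $(\xx_k,\uu_k)\in\KKK^2$ carry weights $\pi_k\geq0$ with sum $1$. Let $(\xx,\uu)$ be their mean, and call $\Gamma=\sum_k\pi_k\scal{\xx_k-\xx}{\uu_k-\uu}$ their covariance.
\begin{enumerate}
\item\label{c:i} If the pairs lie in the graph of a monotone operator, then $\Gamma\geq0$.
\item\label{c:ii} If the weights are multiplied by $1-t$ and a pair $(\xx',\uu')$ of weight $t\in[0,1]$ is added, the covariance becomes $(1-t)\Gamma+t(1-t)\scal{\xx'-\xx}{\uu'-\uu}$.
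\item\label{c:iii} If $\uu_k=\SSS\xx_k$ for every $k$, then $\|\uu-\SSS\xx\|\leq2\sqrt{\mu\Gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items \ref{c:i} and \ref{c:ii} follow from $2\Gamma=\sum_{k,l}\pi_k\pi_l\scal{\xx_k-\xx_l}{\uu_k-\uu_l}$ and
\[
\sum_k\pi_k\scal{\xx_k-\xx'}{\uu_k-\uu'}=\Gamma+\scal{\xx-\xx'}{\uu-\uu'}.
\]
For \ref{c:iii}, take $\qq=(\uu-\SSS\xx)/(2\mu)$, $\xx'=\xx+\qq$ and $\uu'=\SSS\xx'$. The left side is nonnegative, so $\Gamma\geq\scal{\qq}{\uu-\SSS\xx}-\mu\|\qq\|^2=\|\uu-\SSS\xx\|^2/(4\mu)$.
\end{proof}

In the last two lemmas, $(\delta_n)_{n\in\NN}$ is a nonnegative sequence and
\begin{equation}\label{e:R}
R_n=\exp\Big(\sum_{k<n}\delta_k\Big).
\end{equation}
A real sequence $(V_n)$ is called \emph{$R$-summable} if $\sum|V_n|/R_n^2<+\infty$. Item \ref{w:iii} below is a variant of a lemma in \cite{AIS}.

\begin{lemma}\label{l:w}
Suppose that $\sup\delta_nR_n^p<+\infty$ for some $p\geq2$, and let $V_n\geq0$.
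\begin{enumerate}
\item\label{w:i} We have $\sum\delta_n/R_n<+\infty$, $\sum\delta_n^2<+\infty$ and $\delta_nR_n\to0$. In particular $R_{n+1}/R_n\to1$, so shifts of the index preserve $R$-summability.
\item\label{w:ii} If $V_{n+1}\leq(1-\lambda)V_n+V_n'$, where $0<\lambda<1$ and $(V'_n)$ is $R$-summable, then $(V_n)$ is $R$-summable.
\item\label{w:iii} If $(V_n)$ is $R$-summable and $V_{n+1}\leq V_n+CR_n^{2-2p}$, then $V_n=o(R_n^{2-p})$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{w:i}: Since $(\delta_n)$ is bounded, $\delta_n/R_n\leq C(1-e^{-\delta_n})/R_n=C(1/R_n-1/R_{n+1})$. Moreover $\delta_n^2\leq C\delta_n/R_n$ and $(\delta_nR_n)^2\leq C\delta_n$.

\ref{w:ii}: Divide by $R_{n+1}^2\geq R_n^2$ and sum.

\ref{w:iii}: Put $t_n=R_n^{-p}$ and $U_n=\min\{1,R_n^{p-2}V_n\}$, so that $\sum t_nU_n<+\infty$. From $\delta_n\leq Ct_n\leq C$ we get $R_{n+1}^p\leq R_n^p+C$, hence $\sum t_n=+\infty$. We also get
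\[
R_{n+1}^{p-2}V_{n+1}\leq(1+Ct_n)(R_n^{p-2}V_n+Ct_n),
\]
hence $U_{n+1}\leq U_n+Ct_n$. Therefore $U_{n+1}^2-U_n^2\leq2U_{n+1}(U_{n+1}-U_n)\leq Ct_{n+1}U_{n+1}$, and the right side is summable. Thus $(U_n)$ converges, and its limit must be $0$.
\end{proof}

\begin{lemma}\label{l:win}
Suppose that $(\delta_n)$ is nonincreasing and that $\sup\delta_nR_n^p=+\infty$ for some $p\geq1$. Then there are integers $0=n_0\leq k_1<n_1\leq k_2<n_2\leq\cdots$ such that, with $T_l=n_l-k_l$,
\begin{equation}\label{e:win}
1\leq\sum_{k_l\leq k<n_l}\delta_k\leq1+\delta_0
\quad\text{and}\quad
\prod_{n_{l-1}\leq k<k_l}(1+\delta_k)\geq2^lT_l^{1/p}\qquad(l\geq1).
\end{equation}
\end{lemma}
\begin{proof}
Clearly $\sum\delta_n=+\infty$. Let $P_n=\prod_{k<n}(1+\delta_k)$. If $(\delta_nP_n^p)$ were bounded, then $\delta_n^2\leq C\delta_n/P_{n+1}=C(1/P_n-1/P_{n+1})$ would be summable. This would give $R_n\leq P_n\exp(\sum_k\delta_k^2/2)\leq CP_n$, contrary to the assumption. Hence $(\delta_nP_n^p)$ is unbounded.

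For large $n$, let $k(n)$ be the largest $k$ such that $\sum_{k\leq j<n}\delta_j\geq1$. Then $k(n)\to+\infty$, and this sum is at most $1+\delta_0$. It follows that $(n-k(n))\delta_n\leq1+\delta_0$ and $P_n\leq e^{1+\delta_0}P_{k(n)}$. So $P_{k(n)}^p/(n-k(n))$ is unbounded. Given $n_{l-1}$, we can therefore choose $n_l$ such that $k_l=k(n_l)\geq n_{l-1}$ and $P_{k_l}\geq2^lT_l^{1/p}P_{n_{l-1}}$.
\end{proof}

\section{Main results}\label{s:3}
We study the method of \cite[Algorithm~3.1]{VPV}.

\begin{algorithm}\label{a:1}
Let $B_n,Q_n\colon\HH\to\HH$ and $B_{i,n},Q_{i,n}\colon\GG_i\to\GG_i$ be the approximations used at iteration $n$. Start from $y_{-1},x_0\in\HH$ and $w_{i,-1},v_{i,0}\in\GG_i$. For $n\in\NN$ and $1\leq i\leq m$, compute
\[
\left\lfloor
\begin{array}{l}
y_n=J_{\gamma A}(x_n+\gamma z)\\
w_{i,n}=J_{\gamma A_i}(v_{i,n}-\gamma r_i)\\
x_{n+1}=y_n-\gamma\sum_{i=1}^mL_i^*(2w_{i,n}-w_{i,n-1})-\gamma(2Q_ny_n-Q_ny_{n-1})-\gamma B_ny_n\\
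v_{i,n+1}=w_{i,n}+\gamma L_i(2y_n-y_{n-1})-\gamma(2Q_{i,n}w_{i,n}-Q_{i,n}w_{i,n-1})-\gamma B_{i,n}w_{i,n}.
\end{array}
\right.
\]
\end{algorithm}

The next condition is \cite[Condition~3.2]{VPV}, with one tolerance for all blocks and with summability removed.

\begin{condition}\label{c:1}
For every $n$ and $i$, the maps $B_n-B$, $Q_n-Q$, $B_{i,n}-B_i$ and $Q_{i,n}-Q_i$ are $\kappa_n$-Lipschitzian. Each of these $2m+2$ sequences of maps vanishes at some point independent of $n$.
\end{condition}

Define $\SSS_n$ and $\BB_n$ like $\SSS$ and $\BB$, using the approximations. Put $\xx_n=(x_n,v_{1,n},\ldots,v_{m,n})$, $\yy_n=(y_n,w_{1,n},\ldots,w_{m,n})$, and
\[
\aaa_n=(\xx_n-\yy_n)/\gamma\in\AAA\yy_n,\quad\bs_n=\SSS\yy_n,\quad\bb_n=\BB\yy_n,\quad\uu_n=\aaa_n+\bs_n+\bb_n\in\MM\yy_n.
\]
We call $\uu_n$ the Kuhn--Tucker residual. Algorithm~\ref{a:1} becomes
\begin{equation}\label{e:rec}
\Delta\yy_{n+1}=\gamma(\Delta\bs_{n+1}-\Delta\bs_n)-\gamma\bb_n-\gamma(\aaa_{n+1}+\bs_{n+1})+\ee_n,
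\end{equation}
where $\ee_n=-\gamma\big(2(\SSS_n-\SSS)\yy_n-(\SSS_n-\SSS)\yy_{n-1}+(\BB_n-\BB)\yy_n\big)$. Equivalently,
\begin{equation}\label{e:res}
\gamma\uu_{n+1}=-\Delta\yy_{n+1}+\gamma(\Delta\bs_{n+1}-\Delta\bs_n+\Delta\bb_{n+1})+\ee_n.
\end{equation}
The maps $\SSS_n-\SSS$ and $\BB_n-\BB$ act blockwise, so they are $\kappa_n$-Lipschitzian under Condition~\ref{c:1}. Hence, for some constant $C_0$,
\begin{equation}\label{e:err}
\|\ee_n\|\leq\delta_n\big(\|\yy_n-\ox\|+\|\Delta\yy_n\|+C_0\big)
\end{equation}
with $\delta_n=2\gamma\kappa_n$. If $\SSS_n=\SSS$ for all $n$, then \eqref{e:err} holds with $\delta_n=\gamma\kappa_n$.

\begin{theorem}\label{t:1}
In Algorithm~\ref{a:1}, suppose that \eqref{e:step} and \eqref{e:err} hold. Define $R_n$ by \eqref{e:R}, and suppose that $\sup\delta_nR_n^p<+\infty$ for some $p\geq2$. Then:
\begin{enumerate}
\item\label{1:i} $\|\yy_n-\ox\|=O(R_n)$ and $\|\ee_n\|=O(\delta_nR_n)$. In particular, $\|\ee_n\|=O(R_n^{1-p})$.
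\item\label{1:ii} The sequences $\|\Delta\yy_n\|^2$, $\|\ee_n\|^2$, $\|\uu_n\|^2$, $\|\Delta\aaa_n\|^2$ and $\scal{\yy_n-\ox}{\uu_n}$ are $R$-summable.
\item\label{1:iii} $\|\Delta\yy_n\|+\|\uu_n\|=o(R_n^{1-p/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{1:i}\&\ref{1:ii}: Set $E_n=E(\yy_n-\ox,\gamma\Delta\bs_n)$ and
\[
G_n=\scal{\yy_n-\ox}{\aaa_n+\bs_n+\BB\ox},\qquad H_n=\scal{\yy_n-\ox}{\bb_n-\BB\ox}.
\]
Then $G_n\geq0$ because $-\BB\ox\in(\AAA+\SSS)\ox$, and $H_n\geq\beta'\|\bb_n-\BB\ox\|^2$. Apply Lemma~\ref{l:energy} to \eqref{e:rec} with $\dd=\yy_n-\ox$, $\bg=\gamma\Delta\bs_n$, $\bb=\bb_n-\BB\ox$, $\cc=\gamma(\aaa_{n+1}+\bs_{n+1}+\BB\ox)-\ee_n$ and $\zeta=0$. We obtain
\begin{equation}\label{e:fej}
E_{n+1}+\frac\varepsilon2\|\Delta\yy_{n+1}\|^2+2\gamma(G_{n+1}+\theta H_n)\leq E_n+2\|\yy_{n+1}-\ox\|\,\|\ee_n\|.
\end{equation}
Note that $\|\yy_n-\ox\|\leq\sqrt{E_n}+\|\Delta\yy_n\|$. With $\vartheta_n=2\|\Delta\yy_n\|+\|\Delta\yy_{n+1}\|+C_0$, the last term of \eqref{e:fej} is therefore at most
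\[
2\delta_n(\sqrt{E_n}+\vartheta_n)^2\leq2\delta_n(1+1/R_n)E_n+2\delta_n(1+R_n)\vartheta_n^2.
\]
Since $\delta_nR_n\to0$, for large $n$ we have
\[
2\delta_n(1+R_n)\vartheta_n^2\leq\frac\varepsilon8\big(\|\Delta\yy_n\|^2+\|\Delta\yy_{n+1}\|^2\big)+C\delta_nR_n.
\]
Put $F_n=(E_n+\frac\varepsilon8\|\Delta\yy_n\|^2)/R_n^2$ and divide \eqref{e:fej} by $R_{n+1}^2\geq(1+2\delta_n)R_n^2$. For large $n$,
\begin{equation}\label{e:F}
F_{n+1}+\frac{\frac\varepsilon4\|\Delta\yy_{n+1}\|^2+2\gamma(G_{n+1}+\theta H_n)}{R_{n+1}^2}
\leq\Big(1+\frac{2\delta_n}{R_n}\Big)F_n+\frac{C\delta_n}{R_n}.
\end{equation}
As $\sum\delta_n/R_n<+\infty$, the sequence $(F_n)$ is bounded, and $\|\Delta\yy_n\|^2$, $G_n$ and $H_n$ are $R$-summable. The bound on $F_n$ and \eqref{e:err} give \ref{1:i}. Item \ref{1:ii} now follows from $\sum\delta_n^2<+\infty$, from \eqref{e:res}, and from the identities $\Delta\aaa_n=\Delta\uu_n-\Delta\bs_n-\Delta\bb_n$ and $\scal{\yy_n-\ox}{\uu_n}=G_n+H_n$.

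\ref{1:iii}: We construct a second energy, which controls the increments and in which the errors appear only through their squares. As $\SSS$ is nonlinear, the second differences of $(\bs_n)$ are not dominated by those of $(\yy_n)$. So we apply Lemma~\ref{l:energy} to the deviation from a moving average, instead of the increments.

Set $\Lambda=8K\tau$ and $\lambda=1/(1+\Lambda)$, so that $\Lambda=(1-\lambda)/\lambda$. For each of the sequences $\qq=\yy,\aaa,\bs,\bb$, define
\[
\widehat\qq_0=\qq_0,\qquad\widehat\qq_{n+1}=(1-\lambda)\widehat\qq_n+\lambda\qq_{n+1},\qquad\widetilde\qq_n=\qq_n-\widehat\qq_n.
\]
Then
\begin{equation}\label{e:hp}
\widetilde\qq_{n+1}=(1-\lambda)(\qq_{n+1}-\widehat\qq_n)=(1-\lambda)\widetilde\qq_n+\lambda\Lambda\Delta\qq_{n+1}.
\end{equation}
For $n\geq1$, define $\widehat\ee_n$ by requiring that \eqref{e:rec} hold with a hat on every term. By linearity, $\widehat\ee_n=(1-\lambda)\widehat\ee_{n-1}+\lambda\ee_n$ for $n\geq2$, that is, $\ee_n-\widehat\ee_n=\Lambda\Delta\widehat\ee_n$. Put $\bg_n=\gamma\Delta\widetilde\bs_n+\Lambda\widehat\ee_{n-1}$. Subtracting the two versions of \eqref{e:rec} gives
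\begin{equation}\label{e:rec2}
\Delta\widetilde\yy_{n+1}=\bg_{n+1}-\bg_n-\gamma\widetilde\bb_n-\gamma(\widetilde\aaa_{n+1}+\widetilde\bs_{n+1})\qquad(n\geq2).
\end{equation}

The vector $\widehat\qq_n$ is a convex combination of $\qq_0,\ldots,\qq_n$. With the same weights, let $\Gamma^A_n$, $\Gamma^S_n$ and $\Gamma^B_n$ be the covariances of the pairs $(\yy_k,\aaa_k)$, $(\yy_k,\bs_k)$ and $(\yy_k-\beta\bb_k,\bb_k)$, $0\leq k\leq n$. They are nonnegative by Lemma~\ref{l:cov}\ref{c:i}. Lemma~\ref{l:cov}\ref{c:ii} with $t=\lambda$ and \eqref{e:hp} yield
\begin{equation}\label{e:cov}
\begin{cases}
\langle\widetilde\yy_{n+1}\mid\widetilde\aaa_{n+1}\rangle=\Lambda\big(\Gamma^A_{n+1}-(1-\lambda)\Gamma^A_n\big),\\
\langle\widetilde\yy_{n+1}\mid\widetilde\bs_{n+1}\rangle=\Lambda\big(\Gamma^S_{n+1}-(1-\lambda)\Gamma^S_n\big),\\
\langle\widetilde\yy_n-\beta\widetilde\bb_n\mid\widetilde\bb_n\rangle=\Lambda\big(\Gamma^B_n-(1-\lambda)\Gamma^B_{n-1}\big).
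\end{cases}
\end{equation}
Next, add $(\yy_{n+1},\bs_{n+1})$ to the family $(\yy_k,\bs_k)_{k\leq n}$ with the weight $t=1-\lambda$ instead of $\lambda$. By \eqref{e:hp}, the new mean is $(\yy_n+\Delta\widetilde\yy_{n+1},\bs_n+\Delta\widetilde\bs_{n+1})$, and the new covariance is
$\chi_n=\lambda\Gamma_n^S+\Lambda^{-1}\langle\widetilde\yy_{n+1}\mid\widetilde\bs_{n+1}\rangle\geq0$.
Lemma~\ref{l:cov}\ref{c:iii} and the second line of \eqref{e:cov} give, respectively,
\begin{equation}\label{e:key}
\|\Delta\widetilde\bs_{n+1}\|\leq\mu\|\Delta\widetilde\yy_{n+1}\|+2\sqrt{\mu\chi_n}
\quad\text{and}\quad
2\langle\widetilde\yy_{n+1}\mid\widetilde\bs_{n+1}\rangle=\Lambda\big(\Gamma^S_{n+1}-\Gamma^S_n+\chi_n\big).
\end{equation}
Hence Lemma~\ref{l:energy} applies to \eqref{e:rec2} with $\zeta=2\gamma\sqrt{\mu\chi_n}+\Lambda\|\widehat\ee_n\|$. By the choice of $\Lambda$,
\[
K\zeta^2\leq\gamma\Lambda\chi_n+2K\Lambda^2\|\widehat\ee_n\|^2.
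\]
When \eqref{e:cov} and \eqref{e:key} are inserted, the terms $\gamma\Lambda\chi_n$ cancel. We are left with
\begin{equation}\label{e:V}
V_{n+1}\leq V_n+2K\Lambda^2\|\widehat\ee_n\|^2,
\quad\text{where}\quad
V_n=E(\widetilde\yy_n,\bg_n)+\gamma\Lambda\big(2\Gamma^A_n+\Gamma^S_n+2\Gamma^B_{n-1}\big).
\end{equation}

Let us check the hypotheses of Lemma~\ref{l:w}\ref{w:iii}. By convexity of the squared norm,
\[
\|\widetilde\qq_{n+1}\|^2\leq(1-\lambda)\|\widetilde\qq_n\|^2+\lambda\Lambda^2\|\Delta\qq_{n+1}\|^2,\qquad
\|\widehat\ee_{n+1}\|^2\leq(1-\lambda)\|\widehat\ee_n\|^2+\lambda\|\ee_{n+1}\|^2.
\]
By \ref{1:ii} and Lemma~\ref{l:w}\ref{w:ii}, $\|\widehat\ee_n\|^2$ and the four sequences $\|\widetilde\qq_n\|^2$ are $R$-summable. The same lemma and \eqref{e:cov} show that the three covariances are $R$-summable, and so is $(V_n)$. The inequality for $\widehat\ee_n$, item \ref{1:i} and $R_{n+1}/R_n\to1$ also show that $R_n^{2p-2}\|\widehat\ee_n\|^2$ is bounded.

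We conclude that $\|\widetilde\yy_n\|^2\leq2V_n=o(R_n^{2-p})$. Then \eqref{e:hp} gives $\|\Delta\yy_n\|=o(R_n^{1-p/2})$. Finally, $\|\ee_n\|^2\leq C\delta_n^2R_n^2\leq C\delta_nR_n^{2-p}$ and $\delta_n\to0$, so \eqref{e:res} gives the same estimate for $\uu_n$.
\end{proof}

\begin{theorem}\label{t:2}
In Algorithm~\ref{a:1}, suppose that \eqref{e:step} and Condition~\ref{c:1} hold. Let $\Sigma_n=\sum_{k<n}\kappa_k$.
\begin{enumerate}
\item\label{2:i} If $\sup\kappa_ne^{4\gamma\Sigma_n}<+\infty$, then $\Delta\yy_n\to0$ and $\uu_n\to0$.
\item\label{2:ii} Suppose that $\sup\kappa_ne^{8\gamma\Sigma_n}<+\infty$. If $A+B+Q$ is uniformly monotone at $\overline x$, then $y_n\to\overline x$ strongly. If $A_j+B_j+Q_j$ is uniformly monotone at $\overline v_j$, then $w_{j,n}\to\overline v_j$ strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\delta_n=2\gamma\kappa_n$, so that $R_n=e^{2\gamma\Sigma_n}$. Item \ref{2:i} is Theorem~\ref{t:1}\ref{1:iii} with $p=2$.

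For \ref{2:ii}, recall that $\uu_n\in\MM\yy_n$ and $0\in\MM\ox$. The terms containing the $L_i$ cancel in $\scal{\yy_n-\ox}{\uu_n}$. What remains is a sum of $m+1$ nonnegative monotonicity pairings, one for $A+B+Q$ and one for each $A_i+B_i+Q_i$. If $\phi$ is a modulus of $A+B+Q$ at $\overline x$, Theorem~\ref{t:1} therefore gives
\begin{equation}\label{e:phi}
\phi(\|y_n-\overline x\|)\leq\|\yy_n-\ox\|\,\|\uu_n\|=o(R_n^{2-p/2}).
\end{equation}
With $p=4$ we get $y_n\to\overline x$. The same argument applies to the block $j$.
\end{proof}

We now show that these conditions cannot be weakened.

\begin{theorem}\label{t:3}
For every $\gamma>0$ there is an instance of Problem~\ref{p:1}, with bounded linear operators and $A$ strongly monotone, which satisfies \eqref{e:step} and has the following properties. In each item, the conclusion holds for some starting point and some linear approximations satisfying Condition~\ref{c:1}.
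\begin{enumerate}
\item\label{3:i} If $\sum\kappa_n=+\infty$, then $(w_{1,n})$ is unbounded.
\item\label{3:ii} If $(\kappa_n)$ is nonincreasing and $\sup\kappa_ne^{8\gamma\Sigma_n}=+\infty$, then $(y_n)$ is unbounded.
\item\label{3:iii} If $(\kappa_n)$ is nonincreasing and $\sup\kappa_ne^{4\gamma\Sigma_n}=+\infty$, then $(\uu_n)$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
The errors will alternately inflate one dual coordinate and use it to launch a pulse, which $B_1$ carries towards the primal variable.

Fix $\nu>0$ such that $\eta=\gamma\nu<1/3$. Let $m=1$, $\HH=\RR$ and $\GG_1=\RR\oplus\ell^2(\NN)$, and let $N$ be the backward shift, $(N\xi)(j)=\xi(j+1)$. Set
\[
A=\nu\Id,\qquad L_1y=\big(0,(\nu y,0,0,\ldots)\big),\qquad B_1(\rho,\xi)=\big(0,\nu(\xi-N\xi)\big),
\]
and let $z,r_1,B,Q,A_1,Q_1$ be zero. The origin solves \eqref{e:KT}. As $N$ is nonexpansive, we may take $\beta'=1/(2\nu)$ and $\mu=\nu$, and \eqref{e:step} reads $3\eta<1$.

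Given unit vectors $q_n\in\GG_1$, define $B_n=Q_n=0$ and
\[
Q_{1,n}(\rho,\xi)=-\kappa_n\rho\,q_n,\qquad B_{1,n}=B_1+Q_{1,n}.
\]
Condition~\ref{c:1} holds. Start from $y_{-1}=x_0=0$ and $w_{1,-1}=v_{1,0}=(1,0)$, and write $w_{1,n}=(\rho_n,\xi_n)$. The algorithm is
\begin{align}
(1+\eta)y_{n+1}&=y_n-\eta\big(2\xi_n(0)-\xi_{n-1}(0)\big),\label{e:x1}\\
w_{1,n+1}&=w_{1,n}-\gamma B_1w_{1,n}+\gamma L_1(2y_n-y_{n-1})+\omega_nq_n,\notag
\end{align}
where $\omega_n=\gamma\kappa_n(3\rho_n-\rho_{n-1})$. At a \emph{growth step} we take $q_n=(1,0)$. At a \emph{pulse step} we take $q_n$ supported on the coordinates $\xi(j)$, $j\geq1$. In both cases
\begin{equation}\label{e:x2}
\xi_{n+1}(0)=(1-\eta)\xi_n(0)+\eta\xi_n(1)+\eta(2y_n-y_{n-1}).
\end{equation}
Put $\delta_n=2\gamma\kappa_n$. By induction, $(\rho_n)$ is nondecreasing and $\delta_n\rho_n\leq\omega_n\leq\frac32\delta_n\rho_n$. Thus $\rho_{n+1}\geq(1+\delta_n)\rho_n$ at a growth step, while $\rho_{n+1}=\rho_n$ at a pulse step. Using only growth steps proves \ref{3:i}.

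Now let $(\delta_n)$ and $p$ satisfy the hypotheses of Lemma~\ref{l:win}. Use pulse steps for $k_l\leq n<n_l$, $l\geq1$, and growth steps otherwise. By \eqref{e:win},
\begin{equation}\label{e:rho}
\rho_{k_l}\geq2^lT_l^{1/p}\quad\text{and}\quad\rho_{k_{l+1}}\geq2\rho_{k_l}.
\end{equation}
The tail $\psi_n=(\xi_n(j))_{j\geq1}$ is not affected by $y_n$. At every step it is multiplied by the nonexpansive operator $P=(1-\eta)\Id+\eta N$, and at a pulse step $\omega_nq_n$ is then added to it. The first coordinate of $P^t\psi$ is $\scal{\mathsf b_t}{\psi}$, where
\[
\mathsf b_t(1+j)=\binom tj\eta^j(1-\eta)^{t-j}\qquad(j\in\NN).
\]
This binomial law has variance at most $t/4$. By Chebyshev's inequality, it gives mass at least $3/4$ to a set of at most $3\sqrt{t+1}$ points. The Cauchy--Schwarz inequality then gives $\|\mathsf b_t\|\geq\frac25(t+1)^{-1/4}$.

For $k_l\leq n<n_l$, choose $q_n=\mathsf b_t/\|\mathsf b_t\|$ with $t=n_l-1-n$. All coordinates of $\psi_n$ stay nonnegative. Hence \eqref{e:win} and \eqref{e:rho} yield
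\begin{equation}\label{e:pulse}
\xi_{n_l}(1)\geq\sum_{k_l\leq n<n_l}\omega_n\|\mathsf b_{n_l-1-n}\|\geq\frac25\,\rho_{k_l}T_l^{-1/4},
\qquad
\|\psi_{n_l}\|\leq\frac32(1+\delta_0)\sum_{j\leq l}\rho_{k_j}\leq C\rho_{k_l}.
\end{equation}

\ref{3:ii}: Take $p=4$. Then $\xi_{n_l}(1)\geq\frac25\,2^l$. Suppose that $(y_n)$ is bounded. By \eqref{e:x1}, $|\xi_n(0)|\leq\frac12|\xi_{n-1}(0)|+C$, so $(\xi_n(0))$ is bounded. By \eqref{e:x2}, $(\xi_n(1))$ is then bounded, a contradiction.

\ref{3:iii}: Take $p=2$. The numbers $\nu(\xi_n(j)-\xi_n(j+1))$, $j\geq1$, are coordinates of $\uu_n=\MM\yy_n$. Therefore
\[
\xi_n(1)^2=\sum_{j\geq1}\big(\xi_n(j)^2-\xi_n(j+1)^2\big)\leq\frac2\nu\|\psi_n\|\,\|\uu_n\|.
\]
By \eqref{e:pulse} and \eqref{e:rho}, $C\|\uu_{n_l}\|\geq\rho_{k_l}T_l^{-1/2}\geq2^l$.
\end{proof}

\begin{corollary}\label{co:1}
Let $\kappa_n=c/(\gamma(n+1))$ with $c>0$, and consider all problems, starting points and approximations satisfying \eqref{e:step} and Condition~\ref{c:1}.
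\begin{enumerate}
\item The residual always tends to $0$ if and only if $c\leq1/4$.
\item Uniform monotonicity of $A+B+Q$ at $\overline x$ always implies $y_n\to\overline x$ if and only if $c\leq1/8$.
\item If $c\leq1/8$ and $A+B+Q$ is strongly monotone, then $\|y_n-\overline x\|=o(n^{2c-1/4})$. The exponent cannot be lowered.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $R_n=e^{2\gamma\Sigma_n}$ is of exact order $n^{2c}$, so (i) and (ii) follow from Theorems~\ref{t:2} and~\ref{t:3}. The rate in (iii) is \eqref{e:phi} with $p=1/(2c)$ and $\phi$ quadratic.

Let $a<2c-1/4$. Choose $p>1/(2c)$ such that $1/p-1/4\geq a$, and carry out the construction of Theorem~\ref{t:3} with this $p$. Since $1\leq T_l\delta_{k_l}$, we have $T_l\leq n_l\leq(1+2c)T_l$. So \eqref{e:rho} and \eqref{e:pulse} give $n_l^{-a}\xi_{n_l}(1)\to+\infty$. By \eqref{e:x1} and \eqref{e:x2}, $y_n=O(n^a)$ would imply $\xi_n(0)=O(n^a)$ and then $\xi_n(1)=O(n^a)$, which is false.
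\end{proof}

\begin{remark}\label{r:1}\
\begin{enumerate}
\item Summable tolerances satisfy the condition of Theorem~\ref{t:2}\ref{2:ii}, and the step size rule of \cite{VPV} implies \eqref{e:step}. Thus Theorem~\ref{t:2} contains \cite[Theorem~3.4]{VPV}. By Theorem~\ref{t:3}\ref{3:i}, summability cannot be relaxed in \cite[Theorem~3.3]{VPV}.
\item\label{r:ii} Suppose that $Q$ and the $Q_i$ are evaluated exactly. The proofs then apply with $\delta_n=\gamma\kappa_n$; in Theorem~\ref{t:3} one keeps $B_{1,n}$ and takes $Q_{1,n}=0$, so that $\omega_n=\delta_n\rho_n$. The exponents $8\gamma$ and $4\gamma$ become $4\gamma$ and $2\gamma$, and they remain sharp.
\item Nonincreasing potentials for the residual are the usual route to last-iterate rates of exact methods; see \cite{COZ}. Testing monotonicity against a filtered copy of a signal is the idea of Zames--Falb multipliers \cite{ZF}. Here the filter leads to \eqref{e:key}, which handles nonlinear Lipschitzian operators without reducing $\gamma$. An averaged shift was used for lower bounds in \cite{CSV}.
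\item The examples are infinite-dimensional, and their approximating operators need not be monotone, as is allowed in \cite{VPV}. We make no necessity claim in finite dimension or for monotone approximations. In Theorem~\ref{t:3}\ref{3:ii}\&\ref{3:iii}, only nonincreasing tolerances are covered.
\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}
The operator $B_1$ of Theorem~\ref{t:3} is not a gradient. For the minimization problem of \cite{CP,Vu} and \cite[Example~4.1]{VPV}, larger errors turn out to be admissible.

\begin{example}\label{ex:1}
Let $z$, $r_i$ and $L_i$ be as in Problem~\ref{p:1}. Let $f$ on $\HH$, and $g_i,\ell_i$ on $\GG_i$, be proper lower semicontinuous convex functions, with $\ell_i$ being $\beta_i$-strongly convex. Let $h\colon\HH\to\RR$ be convex with a $\beta_0^{-1}$-Lipschitzian gradient. The problem
\[
\underset{x\in\HH}{\text{minimize}}\quad f(x)+h(x)-\scal zx+\sum_{i=1}^m(g_i\,\square\,\ell_i)(L_ix-r_i),
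\]
where $\square$ denotes infimal convolution, corresponds to
\[
A=\partial f,\quad B=\nabla h,\quad A_i=\partial g_i^*,\quad B_i=\nabla\ell_i^*,\quad Q=0,\quad Q_i=0.
\]
We assume that \eqref{e:KT} has a solution $\ox=(\overline x,\overline\vv)$. As in \cite[Corollary~4.2]{VPV}, only the gradients are approximated, that is, $Q_n=0$ and $Q_{i,n}=0$.
\end{example}

\begin{theorem}\label{t:4}
Apply Algorithm~\ref{a:1} to Example~\ref{ex:1}, with $f+h$ strongly convex, under \eqref{e:step} and Condition~\ref{c:1}.
\begin{enumerate}
\item\label{4:i} If $\sup\kappa_ne^{2\gamma\Sigma_n}<+\infty$, then $y_n\to\overline x$ strongly.
\item\label{4:ii} For every $\gamma>0$ and every nonincreasing $(\kappa_n)$ with $\sup\kappa_ne^{2\gamma\Sigma_n}=+\infty$, there are data, approximations and a starting point of this kind for which $(y_n)$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{4:i}: Theorem~\ref{t:1} applies with $\delta_n=\gamma\kappa_n$ and $p=2$. Let $f+h$ be $\sigma$-strongly convex. We combine an energy for the increments with the dual objective.

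Here $\SSS$ is linear and skew. Put $\qq_n=\Delta\yy_{n+1}-\Delta\yy_n$ and $\bg_{n+1}=\gamma\SSS\qq_n+\ee_n$. Subtracting two consecutive instances of \eqref{e:rec} gives, for $n\geq1$,
\[
\qq_n=\bg_{n+1}-\bg_n-\gamma\Delta\bb_n-\gamma(\Delta\aaa_{n+1}+\SSS\Delta\yy_{n+1}).
\]
Set $V_n=E(\Delta\yy_n,\bg_n)+2\gamma\scal{\Delta\yy_n}{\Delta\aaa_n}\geq0$. This sequence is $R$-summable by Theorem~\ref{t:1}\ref{1:ii}. We have
\[
\scal{\Delta\yy_n}{\Delta\aaa_n}+\scal{\Delta\yy_n-\beta\Delta\bb_n}{\Delta\bb_n}\geq\theta\scal{\Delta\yy_n}{\Delta\aaa_n+\Delta\bb_n}\geq\theta\sigma\|\Delta y_n\|^2.
\]
So Lemma~\ref{l:energy}, with $\dd=\Delta\yy_n$ and $\zeta=\|\ee_n\|$, yields
\begin{equation}\label{e:V2}
V_{n+1}+\frac\varepsilon2\|\qq_n\|^2+2\gamma\theta\sigma\|\Delta y_n\|^2\leq V_n+K\|\ee_n\|^2.
\end{equation}

Write $\yy_n=(y_n,\ww_n)$ and $Lx=(L_ix)_{1\leq i\leq m}$. Mark dual components by a prime, as in $\uu_n=(u_n,\uu_n')$. The point $\ox$ is a saddle point of
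\[
\LL(x,\ww)=f(x)+h(x)-\scal zx+\sum_{i=1}^m\big(\scal{L_ix-r_i}{w_i}-g_i^*(w_i)-\ell_i^*(w_i)\big).
\]
Moreover, $u_n$ is a subgradient of $\LL(\cdot,\ww_n)$ at $y_n$, and $\uu_n'$ is a subgradient of $-\LL(y_n,\cdot)$ at $\ww_n$. Let $y_n^\circ$ be the minimizer of $\LL(\cdot,\ww_n)$, and let $D_n=\LL(\overline x,\overline\vv)-\LL(y_n^\circ,\ww_n)$. By strong convexity,
\begin{equation}\label{e:D1}
\sigma\|y_n-y_n^\circ\|\leq\|u_n\|
\quad\text{and}\quad
\frac\sigma2\|y_n^\circ-\overline x\|^2\leq\LL(\overline x,\ww_n)-\LL(y_n^\circ,\ww_n)\leq D_n.
\end{equation}
Since $\uu_n\to0$, it suffices to prove that $D_n\to0$.

Inserting the values $\LL(y_n,\overline\vv)$ and $\LL(y_n,\ww_n)$ in the definition of $D_n$, we find
\[
D_n\leq-\frac\sigma2\|y_n-\overline x\|^2+\scal{\ww_n-\overline\vv}{\uu_n'}+\frac{\|u_n\|^2}{2\sigma}
\leq\scal{\yy_n-\ox}{\uu_n}+\frac{\|u_n\|^2}{\sigma}.
\]
Hence $(D_n)$ is $R$-summable. Next we use the minimality of $y_n^\circ$, the subgradient inequality for $g_i^*$ at $w_{i,n+1}$, the descent lemma for $\ell_i^*$ at $w_{i,n}$, and the dual component of \eqref{e:rec}:
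\begin{align*}
D_{n+1}-D_n&\leq\LL(y_{n+1}^\circ,\ww_n)-\LL(y_{n+1}^\circ,\ww_{n+1})\\
&\leq\scal{\Delta\ww_{n+1}}{\aaa'_{n+1}+\bb'_n-Ly_{n+1}^\circ}+\frac1{2\beta}\|\Delta\ww_{n+1}\|^2\\
&=\scal{\Delta\ww_{n+1}}{L(2y_n-y_{n-1}-y_{n+1}^\circ)+\ee_n'/\gamma}-\Big(\frac1\gamma-\frac1{2\beta}\Big)\|\Delta\ww_{n+1}\|^2\\
&\leq C\big(\|2y_n-y_{n-1}-y_{n+1}^\circ\|^2+\|\ee_n\|^2\big).
\end{align*}
By \eqref{e:D1} and the primal component of \eqref{e:res},
\[
\|2y_n-y_{n-1}-y_{n+1}^\circ\|\leq\|\qq_n\|+\|u_{n+1}\|/\sigma\leq C\big(\|\qq_n\|+\|\Delta y_{n+1}\|+\|\ee_n\|\big).
\]
The terms $\|\qq_n\|^2$ and $\|\Delta y_{n+1}\|^2$ are absorbed by \eqref{e:V2} at the indices $n$ and $n+1$. Thus, for a large constant $C_1$, the $R$-summable sequence $W_n=D_n+C_1(V_n+V_{n+1})$ satisfies
\[
W_{n+1}\leq W_n+C\big(\|\ee_n\|^2+\|\ee_{n+1}\|^2\big)\leq W_n+CR_n^{-2}.
\]
Lemma~\ref{l:w}\ref{w:iii} with $p=2$ gives $W_n\to0$, and so $D_n\to0$.

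\ref{4:ii}: Fix $\nu>0$ with $\eta=\gamma\nu<1/3$. Let $\HH=\ell^2(\{1,2,\ldots\})$, $m=1$ and $\GG_1=\RR\oplus\HH$. Take $f=\frac\nu2\|\cdot\|^2$, $h=0$, $z=0$, $r_1=0$, let $g_1=\ell_1$ be the indicator function of $\{0\}$, and set
\[
L_1y=\big(0,(\nu j^{-1/2}y(j))_{j\geq1}\big).
\]
The origin solves \eqref{e:KT}, and \eqref{e:step} holds with $\beta'=1/(2\nu)$ and $\mu=\nu$. Apply Lemma~\ref{l:win} with $\delta_n=\gamma\kappa_n$ and $p=2$. Set $B_n=0$ and $B_{1,n}(\rho,\xi)=-\kappa_n\rho\,q_n$. Here $q_n$ is the unit vector of the coordinate $\xi(T_l)$ if $k_l\leq n<n_l$, and $q_n=(1,0)$ otherwise.

Start from $y_{-1}=x_0=0$ and $w_{1,-1}=v_{1,0}=(1,0)$, and write $w_{1,n}=(\rho_n,\xi_n)$. As in \eqref{e:rho}, $\rho_{k_l}\geq2^l\sqrt{T_l}$. Suppose that $\|y_n\|\leq Y$ for all $n$. The primal update is
\[
(1+\eta)y_{n+1}(j)=y_n(j)-\eta j^{-1/2}\big(2\xi_n(j)-\xi_{n-1}(j)\big),
\]
so by induction $|\xi_n(j)|\leq3Y\sqrt j/\eta$ for all $n$ and $j$. For $j=T_l$ and $k_l\leq n<n_l$, the dual update is
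\[
\xi_{n+1}(j)-\xi_n(j)=\eta j^{-1/2}\big(2y_n(j)-y_{n-1}(j)\big)+\delta_n\rho_{k_l}.
\]
Summing over these $T_l$ indices gives $\rho_{k_l}\leq(6/\eta+3\eta)Y\sqrt{T_l}$, which is false for large $l$.
\end{proof}

\begin{remark}
For $\kappa_n=c/(\gamma(n+1))$, Theorem~\ref{t:4} guarantees primal convergence exactly when $c\leq1/2$. With the same error model, the threshold for inclusions is $c\leq1/4$, by Remark~\ref{r:1}\ref{r:ii}. In terms of the bound $R_n$ on the dual iterates, strongly convex minimization tolerates growth of order $n^{1/2}$, while strongly monotone inclusions tolerate only $n^{1/4}$.
\end{remark}

\end{document}
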